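\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Al}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\Lie}{\operatorname{Lie}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title{Functional Identities of the Normal Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an Ax--Schanuel theorem, with arbitrary analytic arguments, for the simplex integrals that underlie the normal distribution functions of all dimensions. It follows that the classical rules for the bivariate normal copula are complete: up to relations between constants, they account for every finite identity built from the copula, elementary functions, and the normal distribution and quantile functions. We find all closed-form families of arguments along which the bivariate copula has a closed form. We also show that a nonsingular normal copula has a finite formula in normal distribution functions of lower dimension, explicit or implicit, only if it splits into independent blocks.
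\end{abstract}

\section{Introduction}

Anyone who works with the bivariate normal copula relies on a small stock of exact formulas. The copula can be reflected, it can be reduced to two values on its diagonal, and on the diagonal the sign of the correlation can be reversed. In a few special cases it can be written down explicitly. Meyer (2009) collected these formulas, most of which go back to Nicholson (1943), Owen (1956) and Steck and Owen (1962), and observed that results of that period keep being rediscovered.

This suggests asking whether any formula is left to be found. There might be a further explicit case, a reduction to one diagonal value instead of two, an analogue of the five-term relation of the dilogarithm, or a correlation structure for which a trivariate copula is made of bivariate ones. The copula language makes the question harder. The copula contains the normal quantile function, so the arguments of the normal integrals are themselves transcendental, and a formula may nest such functions to any depth.

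We will answer the question for identities between analytic functions that involve finitely many evaluations. Section \ref{sec_basic} expresses normal distribution functions through one family of integrals. Section \ref{sec_formulas} contains the main result, a transcendence theorem for these integrals at arbitrary analytic arguments, and deduces that the known rules are complete in dimensions two and three. Section \ref{sec_closed} gives, in every dimension, a necessary and sufficient condition for reduction to lower dimension. Section \ref{sec_uni} applies it to the skew-normal and Vasicek distributions. Proofs are collected in the appendix.

Relations between individual numbers are outside our scope, and so are series and integral representations. Correlation matrices are always nonsingular.

For normal integrals in general see the table of Owen (1980). For differential Galois theory see van der Put and Singer (2003), whose Appendix D covers several variables. We will write $\PP$ and $\EE$ for probability and expectation, and $\trdeg$ for transcendence degree.


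\section{Definition and basic properties}
\label{sec_basic}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $X$ be an $n$-variate normal vector with standard margins and correlation matrix $R$. Its distribution function is $\Phi_n(h;R)$, and its copula is
\[
C(u_1,\dots,u_n;R) := \Phi_n\left(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_n);R\right).
\]

We call a finite sequence $w=(a_1,\dots,a_n)$ a \emph{word} with \emph{letters} $a_j$, and put
\begin{equation}
V(w) := \int_{1>t_1>\dots>t_n>0}\ \prod_{j=1}^n a_j\,\varphi(a_jt_j)\;dt_1\cdots dt_n,
\qquad V(\emptyset):=1.
\label{eq_V}
\end{equation}
This is an entire function of the letters. For positive letters it is the normal measure of a right-angled simplex with a vertex at the origin. We have $V(a)=\Phi(a)-\frac12$, and $V(a,b)$ is the function tabulated by Nicholson (1943). Owen's function is $T(h,\lambda)=\frac{1}{2\pi}\arctan\lambda-V(h,\lambda h)$.

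Two rules are immediate from (\ref{eq_V}):
\begin{align}
V(\dots,-a,\dots) & = -V(\dots,a,\dots),\label{eq_odd}\\
V(w)\,V(w') & = \sum_{w''} V(w'').\label{eq_shuffle}
\end{align}
The sum runs over the \emph{shuffles} of $w$ and $w'$, i.e., over all ways of interleaving the two words while keeping the order within each.

For $I\subset\{1,\dots,n\}$ and $j\notin I$, let $a_{j|I}$ be $h_j$ standardized by the conditional mean and standard deviation of $X_j$ given $X_I=h_I$. Let
\[
O_I:=\PP(X_j\leq 0 \text{ for all } j\notin I\,|\,X_I=0)
\]
be the corresponding centered orthant probability. Then
\begin{equation}
\Phi_n(h;R)=\sum_{l=0}^n\ \sum_{j_1,\dots,j_l \text{ distinct}} O_{\{j_1,\dots,j_l\}}\,
V\left(a_{j_1|\emptyset},a_{j_2|j_1},\dots,a_{j_l|j_1,\dots,j_{l-1}}\right).
\label{eq_dissect}
\end{equation}
Dissections of this kind go back to Schl\"afli, cf. Steck (1958) and Miwa, Hayter and Kuriki (2003). A short proof is given in Section \ref{proof_dissect}.

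In the bivariate case we will always write
\[
h=\Phi^{-1}(u),\quad k=\Phi^{-1}(v),\quad
\tilde h=\frac{k-\varrho h}{\sqrt{1-\varrho^2}},\quad
\tilde k=\frac{h-\varrho k}{\sqrt{1-\varrho^2}}.
\]
Then (\ref{eq_dissect}) is the reduction formula of Nicholson and Owen,
\begin{equation}
C(u,v;\varrho)=\frac{u+v}{2}-\frac14+\frac{\arcsin\varrho}{2\pi}+V(h,\tilde h)+V(k,\tilde k).
\label{eq_owen}
\end{equation}
Rule (\ref{eq_odd}) gives the reflection symmetries of the copula. The first case of (\ref{eq_shuffle}), namely $V(a,b)+V(b,a)=V(a)V(b)$, appears in Section 3 of Meyer (2009) as
\[
C(u,u;\varrho)+C(g,g;-\varrho)=2ug,\qquad g=\Phi\left(\sqrt{\frac{1-\varrho}{1+\varrho}}\;h\right).
\]

From now on all arguments depend on parameters $z=(z_1,\dots,z_m)$. A \emph{function} is a holomorphic function on a connected open set $U\subset\CC^m$, and $K$ is the field of meromorphic functions on $U$. Real analytic functions are extended to a complex neighbourhood. All statements are local, so $U$ may be shrunk.

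Take the complex vector space spanned by the nonempty words whose letters are functions, and impose three kinds of relations:
\begin{itemize}
\item changing the sign of a letter changes the sign of the word;
\item the sum of the shuffles of two nonempty words is zero;
\item a \emph{constant word}, i.e., one with only constant letters, is zero.
\end{itemize}
We denote the quotient by $\cS=\bigoplus_{n\geq1}\cS_n$, graded by length, and call the class $[w]$ the \emph{symbol} of $w$. Each relation involves only rearrangements of one set of letters, up to sign. If $\sum c_i[w_i]=0$ in $\cS_n$, then (\ref{eq_odd}) and (\ref{eq_shuffle}) express $\sum c_iV(w_i)$ as a polynomial, with constant coefficients, in values of $V$ at shorter words in the same letters.

Symbols are easy to compute with. Choose one representative of each pair $\pm a\neq0$ and order the representatives. A \emph{Lyndon word} is a nonempty word in the representatives that is lexicographically smaller than all its nontrivial cyclic rotations. By Radford (1979), the algebra of words under the shuffle product is the polynomial algebra on the Lyndon words. Hence the nonconstant Lyndon words form a basis of $\cS$.

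In particular, a nonconstant word whose letters have distinct nonzero squares has a nonzero symbol, since it is a Lyndon word for suitable choices. In length two, $[a,b]=-[b,a]$. This symbol vanishes if $ab(a^2-b^2)=0$ or if $a$ and $b$ are both constant, and otherwise it is a basis vector up to sign.


\section{Formulas}
\label{sec_formulas}

For the exponential function, completeness of the rule $e^{x+y}=e^xe^y$ is expressed by the theorem of Ax (1971), and by the structure theorem of Risch (1979). Results of this type are now called Ax--Schanuel theorems. Bakker and Tsimerman (2019) proved one for variations of Hodge structure. It does not apply to normal integrals, whose differential equations have irregular singularities.

Bl\'azquez-Sanz, Casale, Freitag and Nagloo (2021) treat general connections under a sparseness condition on the Galois group. They reduce the problem to finding the algebraic subvarieties on which that group becomes smaller. We will adapt their Lie algebra argument. The main new step is to exclude unexpected relations on \emph{every} algebraic subvariety of the space of letters.

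Concerning normal integrals themselves, integration in terms of $\Phi$ was studied by Cherry (1985) and by Singer, Saunders and Caviness (1985). Jaoui and Kirby (2025) show that $\Phi$ cannot be defined even implicitly from elementary functions. Koyama and Takemura (2012) determined the rank of the differential system satisfied by $\Phi_n$ when all its arguments vary freely. We are not aware of a description in the literature of the relations among values at dependent, transcendental arguments, even for $n=2$.

\begin{theorem}
Let $x_1,\dots,x_p$ be functions that are linearly independent over $\QQ$ modulo constants. Let $w_1,\dots,w_s$ be words of functions with linearly independent symbols. Let $L\subset K$ be a field containing $\CC$, all $x_i$ and $e^{x_i}$, all letters of the $w_j$, and all $V(w_j)$. If $L$ contains $r$ functionally independent elements, then
\[
\trdeg_{\CC} L\geq p+s+r.
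\]
\label{thm_as}
\end{theorem}

A proof is provided in Sections \ref{proof_alg} to \ref{proof_as}. The bound is attained, with $r=m$, if the $x_i$ and the letters are algebraic in $z$ and $L$ is generated by $z$ and the listed elements.

To apply the theorem to formulas, consider a finite \emph{computation}. It starts from $z_1,\dots,z_m$ and the constants. Each step applies to earlier results either an algebraic function or one of $\exp$, $\log$, $\Phi^{-1}$, $V$. By inserting steps we arrange that, before $V(w)$ is evaluated, $V$ has been evaluated at all shorter nonempty words in the letters of $w$.

A step $e^x$, or a step $x=\log y$, has \emph{exponent} $x$. A step $V(w)$ has symbol $[w]$, and a step $a=\Phi^{-1}(y)$ has symbol $[a]$. Such a step is \emph{redundant} if its exponent is a constant plus a rational combination of earlier exponents, or if its symbol is a linear combination of earlier symbols. Otherwise it is \emph{essential}.

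\begin{theorem}
The result of a redundant step is algebraic over the earlier results, by virtue of $e^{x+y}=e^xe^y$, (\ref{eq_odd}) and (\ref{eq_shuffle}). The results of the essential steps are algebraically independent over $\CC(z)$.
\label{thm_complete}
\end{theorem}

Thus, once the redundant steps have been rewritten, the final result is an algebraic function of independent indeterminates. It is zero only if that algebraic function is zero.

For $n\leq3$ the $O_I$ in (\ref{eq_dissect}) are elementary functions of $R$. Every finite expression in bivariate and trivariate normal copulas, $\Phi$, $\Phi^{-1}$ and elementary functions is therefore a computation, and in the sense of Theorem \ref{thm_complete} its simplification needs no rules for normal integrals beyond (\ref{eq_odd}), (\ref{eq_shuffle}) and (\ref{eq_dissect}).

For $n\geq4$ the $O_I$ are volumes of spherical simplices. They satisfy identities of polylogarithmic type, which we do not classify. The next section treats all dimensions by counting the $O_I$ as known functions.


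\section{Closed forms}
\label{sec_closed}

A statement that no closed form exists is more useful if many forms are admitted. On a given domain, the ring of \emph{iterated integrals} is the smallest ring of holomorphic functions that contains the algebraic ones, and that contains a function whenever it contains all its first partial derivatives. It is closed under differentiation, and algebraic substitutions take iterated integrals to iterated integrals. Examples are $\log$, $\arcsin$, polylogarithms and elliptic integrals of fixed modulus. So are the $O_I$, by induction on $n$ and the identity of Plackett (1954),
\[
\frac{\partial O_\emptyset}{\partial\varrho_{ij}}=\frac{O_{\{i,j\}}}{2\pi\sqrt{1-\varrho_{ij}^2}}.
\]
We call $\exp$ and the iterated integrals \emph{classical}.

A function has \emph{level at most $n$} if it is one of $N$ functions $f_1,\dots,f_N$ that satisfy a system of $N$ equations whose Jacobian determinant with respect to the $f_j$ is not identically zero along the solution. Each equation must be either polynomial in $z$ and the $f_j$, or of the form
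\[
f_j=g(f_{j_1},\dots,f_{j_l}),
\]
where $g$ is classical, or $g=V$ and $l\leq n$.

The functions of level at most $n$ form a ring. They include everything obtained from $\Phi_1,\dots,\Phi_n$ and classical functions by arithmetic, composition, inversion and solving nonsingular systems of equations. A \emph{closed form} is a function of level at most one. In particular, closed forms may use $\Phi$ and $\Phi^{-1}$ freely.

For a real analytic family $(u,R)$, with $h_j=\Phi^{-1}(u_j)$, define
\[
\sigma(u;R):=\sum_{\pi}\left[a_{\pi_1|\emptyset},a_{\pi_2|\pi_1},\dots,a_{\pi_n|\pi_1,\dots,\pi_{n-1}}\right]\in\cS_n,
\]
where $\pi$ runs over all permutations. For $n=2$ this is $[h,\tilde h]+[k,\tilde k]$.

\begin{theorem}
Let $n\geq2$. Let $C_1,\dots,C_s$ be values of the $n$-variate normal copula at real analytic arguments and correlations, all of level at most $n-1$. Let $\sigma_1,\dots,\sigma_s$ be their symbols. For constants $c_i$, the function $\sum c_iC_i$ has level at most $n-1$ if and only if $\sum c_i\sigma_i=0$. If the $\sigma_i$ are linearly independent, then the $C_i$ are algebraically independent over the functions of level at most $n-1$.
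\label{thm_criterion}
\end{theorem}

In the bivariate case the equation $\sigma=0$ can be solved completely.

\begin{theorem}
Let $(u,v,\varrho)$ be a nonconstant real analytic family in $(0,1)^2\times(-1,1)$ whose components are closed forms. Then $C(u,v;\varrho)$ is a closed form if and only if one of the following holds identically:
\begin{enumerate}
\item $\varrho=0$;
\item $u=v=\frac12$;
\item $\varrho^2=\frac12$ and $hk(h-\varrho k)(k-\varrho h)=0$.
\end{enumerate}
\label{thm_list}
\end{theorem}

The values are read off from (\ref{eq_owen}). In the first two cases they are $uv$ and $\frac14+\frac{1}{2\pi}\arcsin\varrho$. Up to the symmetries of the copula, the third case consists of
\[
C\left(u,\tfrac12;-\tfrac{1}{\sqrt2}\right)=\frac{u^2}{2},
\qquad
C\left(u,v;\tfrac{1}{\sqrt2}\right)=\frac{u^2+v}{2}\quad\text{for } k=\sqrt2\,h.
\]

Many numerical methods start from (\ref{eq_owen}), cf. Section 4 of Meyer (2009). The next result shows that no other exact reduction to $V$, to $T$, or to the diagonal can avoid its two terms.

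\begin{theorem}
Let $u$ and $v$ be free variables, and let $\varrho$ be a nonzero constant or a third free variable. Every system that exhibits $C(u,v;\varrho)$ as a function of level at most two evaluates $V$ both at $(h,\tilde h)$ and at $(k,\tilde k)$, up to the order and the signs of the letters.
\label{thm_unique}
\end{theorem}

In higher dimensions, factor and Markov structures lead to convenient integral representations. They do not lead to finite formulas of lower level.

\begin{theorem}
Let $R$ be a fixed nonsingular correlation matrix other than the identity. Join $i$ and $j$ if $\varrho_{ij}\neq0$, and let $\nu$ be the size of the largest connected component of this graph. On every nonempty open subset of $(0,1)^n$, the copula $C(\cdot\,;R)$ has level exactly $\nu$.
\label{thm_blocks}
\end{theorem}

Proofs of the four theorems are provided in Sections \ref{proof_criterion} to \ref{proof_blocks}.


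\section{Univariate distributions}
\label{sec_uni}

We apply Theorem \ref{thm_criterion} to the two distributions discussed in Section 7 of Meyer (2009).

\subsection{The skew-normal distribution}

The distribution with density $2\varphi(x)\Phi(\lambda x)$, cf. Azzalini (1985), has distribution function
\[
2\Phi_2\left(x,0;-\frac{\lambda}{\sqrt{1+\lambda^2}}\right)=\Phi(x)-\frac{\arctan\lambda}{\pi}+2V(x,\lambda x).
\]
Its symbol is $2[x,\lambda x]$. For fixed $\lambda$ it is therefore a closed form in $x$ exactly when $\lambda\in\{-1,0,1\}$.

If the $\alpha$-quantile $x$ is a closed form, then the theorem, applied along $x$, again gives $[x,\lambda x]=0$. Hence the quantile is a closed form in $\alpha$ for the same three values of $\lambda$ only. For fixed $\alpha\in(0,1)$ it is never a closed form in $\lambda$: the symbol would vanish only for $x\equiv0$, and then $\arctan\lambda$ would be constant. This applies in particular to the median.

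\subsection{The Vasicek distribution}

Let $Y$ be standard normal, let $p,\varrho\in(0,1)$, and let
\[
P=\Phi\left(\frac{\Phi^{-1}(p)-\sqrt{\varrho}\,Y}{\sqrt{1-\varrho}}\right).
\]
Then $\EE(P^n)=C(p,\dots,p;R)$, where all correlations in $R$ equal $\varrho$. The symbol is $n!\,[a_1,\dots,a_n]$ with
\[
a_j=\Phi^{-1}(p)\sqrt{\frac{1-\varrho}{(1+(j-2)\varrho)(1+(j-1)\varrho)}}.
\]
Let $n\geq2$, and let $(p,\varrho)$ be a nonconstant real analytic family of level at most $n-1$ with $p\not\equiv\frac12$. The letters have distinct nonzero squares and are not all constant, so $\EE(P^n)$ has level exactly $n$.

For example, $\varrho$ is defined implicitly by the mean and the variance, with level at most two. Consequently the third moment, as a function of these two, has no finite formula in bivariate normal probabilities and classical functions.


\begin{appendix}
\section{Proofs}

\subsection{Proof of (\ref{eq_dissect})}
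\label{proof_dissect}

Put $G_I(t):=\PP(X_j\leq th_j\text{ for all }j\notin I\,|\,X_I=th_I)$. This is a normal distribution function with fixed correlations, evaluated at $(ta_{j|I})_{j\notin I}$. Differentiating in $t$ and integrating again, we obtain
\[
G_I(t)=O_I+\sum_{j\notin I}\int_0^t a_{j|I}\,\varphi(a_{j|I}\tau)\,G_{I\cup\{j\}}(\tau)\;d\tau.
\]
Iteration, starting from $G_\emptyset(1)$, gives (\ref{eq_dissect}).

\subsection{Algebraic letters}
\label{proof_alg}

We order the letters so that the nonconstant ones precede the constants. A nonconstant Lyndon word then begins with a nonconstant letter.

\begin{lemma}
Let $B\subset\CC^d$ be a ball. Let $\cB$ be the differential field generated by the iterated integrals on $B$ and by the zero-free holomorphic functions with algebraic logarithmic derivatives. If $w_1,\dots,w_s$ are distinct nonconstant Lyndon words whose letters are algebraic and holomorphic on $B$, then $V(w_1),\dots,V(w_s)$ are algebraically independent over $\cB$.
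\label{lem_alg}
\end{lemma}

Suppose that there is a relation, with coefficients that are polynomials in the generators of $\cB$. Choose a point at which some coefficient is nonzero, the letters have distinct nonzero squares, and the nonconstant letters have nonzero gradients. Restriction to a generic line through this point preserves the hypotheses. So we may assume that there is one variable $z$, and we write $\partial=d/dz$.

We work with germs of meromorphic functions on the half-discs $|z|<\varepsilon$, $\operatorname{Re}z>0$. These contain an algebraic closure $\Al$ of $\CC(z)$. Let $\cP$ be the smallest ring that contains $\Al$ and is closed under taking primitives, and let $\cF$ be its quotient field. We enlarge $\cB$ to the field generated over $\cF$ by all $y\neq0$ with $\partial y/y\in\Al$.

\paragraph{Step 1: three standard facts.}

(a) \emph{Let $x$ run over finitely many elements of $\Al$ that are distinct modulo constants, and let $f_x\in\cF$. If $\sum f_xe^{-x}$ has a primitive in $\cB$, then each term has a primitive in $\cF e^{-x}$.}

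First, an element $y\in\cF$ with $\partial y/y\in\Al$ lies in $\Al$. Indeed, $y$ lies in a finite tower of extensions $F(\theta)/F$ with $\theta$ transcendental and $\partial\theta\in F$. The automorphisms $\theta\mapsto\theta+c$ multiply $y$ by constants, so $y$ has no zeros or poles as a rational function of $\theta$, and it descends the tower.

Modulo $\Al^*$, the finitely many exponentials that occur in the sum and in its primitive generate a free abelian group. Let $y_1,\dots,y_l$ be a basis. By the Kolchin--Ostrowski theorem (Kolchin 1968), an algebraic dependence of the $y_i$ over $\cF$ would put a nontrivial monomial in $\cF$, hence in $\Al$. So they are independent. Now expand the primitive as an iterated Laurent series in $y_1,\dots,y_l$ over $\cF$. The derivation acts term by term, and distinct $x$ correspond to distinct monomials. This proves (a).

(b) \emph{For words $v$ of constant representatives, including the empty word, the functions $\psi_v(t):=V(tv)$ are linearly independent over the field $F_0$ generated by $\CC(t)$ and all $e^{ct^2}$, $c\in\CC$.}

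This is the usual independence of iterated integrals, cf. Chen (1977) and Deneufch\^atel et al.\ (2011). We have $\partial_t\psi_{cv}=c\varphi(ct)\psi_v$. Take a nontrivial relation $\sum b_v\psi_v=0$ whose greatest word length $n$ is minimal, with the fewest terms of that length, and with one such coefficient equal to one. Its derivative is a smaller relation and must be trivial. So the $b_v$ of length $n$ are constant, and $\partial_tb_v+\sum_cb_{cv}\,c\,\varphi(ct)=0$ for $v$ of length $n-1$. Comparing exponentials as in (a), we obtain a rational solution of $\partial_tq-c^2tq=1$ for some $c\neq0$. There is none.

(c) \emph{Let $x\in\Al$ be nonconstant. Entire functions of $x$ that are linearly dependent over $\cF$ are linearly dependent over $\CC(x)$.}

As functions of $x$, the elements of $\cP$ are iterated integrals of algebraic functions and satisfy Fuchsian equations. The coefficients of a relation therefore lie in the Picard--Vessiot field of one Fuchsian equation. In a shortest relation over this field, with one coefficient equal to one, all coefficients are invariant under monodromy. By Schlesinger's theorem the monodromy group is Zariski dense in the Galois group (van der Put and Singer 2003, Chapter 5). Hence the coefficients are rational.

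\paragraph{Step 2: the integrands.}

Let $\cR$ be the $\cP$-span of the functions
\[
t^je^{-xt^2}\psi_v(t),\qquad j\geq0,\quad x\in\Al.
\]
By (\ref{eq_shuffle}) it is a ring. We call $x$ modulo constants the \emph{class} of such a term. For a pair $\alpha=(a,v)$, where $a\in\Al$ is a nonconstant representative and $v$ is as in (b), put
\[
\lambda_\alpha:=a\,\varphi(at)\,\psi_v(t).
\]

Each term $t^je^{-xt^2}\psi_v$ is, modulo $\partial_t\cR$, an $\Al$-combination of $\lambda_\alpha$ whose constant words are no longer than $v$. All terms needed for this have the class of $x$. To see it, write
\begin{equation}
t^je^{-xt^2}=b\,e^{-xt^2}+\partial_t\left(q(t)e^{-xt^2}\right),\qquad b\in\Al,\quad q\in\Al[t],
\label{eq_parts}
\end{equation}
with $b=0$ if $x=0$, and multiply by $\psi_v$. The first summand is a multiple of some $\lambda_\alpha$ if $x$ is nonconstant. It lies in $\partial_t\cR$ if $x$ is constant. Modulo $\partial_t\cR$, the second summand equals $-qe^{-xt^2}\partial_t\psi_v$, and we use induction on the length of $v$.

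Next we construct, for each $\alpha$, elements $\ell_\alpha,P_\alpha\in\cR$, made of terms of the class of $a^2/2$, such that
\begin{equation}
\partial\ell_\alpha=\partial_tP_\alpha
\label{eq_flat}
\end{equation}
and such that $\ell_\alpha-\lambda_\alpha$ is a $\cP$-combination of $\lambda_\beta$ with shorter constant words. We use
\begin{equation}
\partial\left(a\varphi(at)\right)=\partial a\cdot\partial_t\left(t\varphi(at)\right).
\label{eq_exact}
\end{equation}
It shows that $\partial\lambda_\alpha\equiv-\partial a\cdot t\varphi(at)\,\partial_t\psi_v$ modulo $\partial_t\cR$. By the preceding paragraph and induction on the length of $v$,
\[
\partial\lambda_\alpha=\sum_\beta p_\beta\ell_\beta+\partial_tP,\qquad p_\beta\in\cP,\quad P\in\cR,
\]
where the $\beta$ have shorter constant words. Choose primitives $q_\beta\in\cP$ of the $p_\beta$. Then $\ell_\alpha:=\lambda_\alpha-\sum q_\beta\ell_\beta$ and $P_\alpha:=P-\sum q_\beta P_\beta$ satisfy (\ref{eq_flat}). Their values at $t=0$ and $t=1$ satisfy
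\[
P_\alpha(0)\in\cP,\qquad P_\alpha(1)\in\cP\,e^{-a^2/2}.
\]

\paragraph{Step 3: single integrals.}

We claim that \emph{no nontrivial sum $\sum c_\alpha P_\alpha(1)$ with constant coefficients has a primitive in $\cB$.}

Suppose that one does. By (a) we may assume that all $\alpha$ have the class of one nonconstant $x$, and that the primitive lies in $\cF e^{-x}$. By (\ref{eq_flat}), the derivative of $\int_0^1\ell_\alpha\,dt$ is $P_\alpha(1)-P_\alpha(0)$. Hence
\[
\sum c_\alpha\int_0^1\ell_\alpha\;dt\in\cF e^{-x}+\cP.
\]
The left side is a $\cP$-combination of the entire functions
\[
f_{c,v}(x):=\int_0^1e^{-(x+c)t^2}\psi_v(t)\;dt
=\int_0^1e^{-x\tau}\,\frac{e^{-c\tau}\psi_v(\sqrt\tau)}{2\sqrt\tau}\;d\tau,\qquad c\in\CC.
\]
This combination is nontrivial, as one sees from an $\alpha$ with $c_\alpha\neq0$ and longest constant word.

By (c) there are polynomials with $\sum Q_{c,v}f_{c,v}=Q_0+Q_1e^{-x}$ and not all $Q_{c,v}$ zero. Both sides are Laplace transforms of distributions with compact support, and the distribution on the right is supported in $\{0,1\}$. Therefore
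\[
\sum_{c,v}Q_{c,v}(\partial_\tau)\left(e^{-c\tau}\tau^{-1/2}\psi_v(\sqrt\tau)\right)=0\qquad\text{for }0<\tau<1.
\]
Let $v$ be a longest word that occurs. By (b) the coefficient of $\psi_v$ vanishes:
\[
\sum_cQ_{c,v}(\partial_\tau)\left(e^{-c\tau}\tau^{-1/2}\right)=0.
\]
If $Q_{c,v}\neq0$, the corresponding term is $e^{-c\tau}$ times a Laurent polynomial in $\sqrt\tau$. This Laurent polynomial is nonzero, because it has exact order $\tau^{-1/2-\deg Q_{c,v}}$ at zero. Distinct exponentials are linearly independent over such functions. This contradiction proves the claim.

\paragraph{Step 4: multiple integrals.}

For $f_1,\dots,f_n\in\cR$ put
\[
J(f_1,\dots,f_n):=\int_{1>t_1>\dots>t_n>0}f_1(t_1)\cdots f_n(t_n)\;dt_1\cdots dt_n.
\]
If $f_j=\partial_tP$, then integration over $t_j$ gives
\begin{equation}
J(f_1,\dots,f_n)=J(\dots,f_{j-1}P,f_{j+1},\dots)-J(\dots,f_{j-1},Pf_{j+1},\dots).
\label{eq_collapse}
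\end{equation}
For $j=1$ the first term is to be read as $P(1)J(f_2,\dots,f_n)$. For $j=n$ the second is to be read as $P(0)J(f_1,\dots,f_{n-1})$.

For a sequence $\gamma=(\alpha_1,\dots,\alpha_n)$ write $J_\gamma:=J(\ell_{\alpha_1},\dots,\ell_{\alpha_n})$, and let $J_\emptyset=1$. By Step 2, (\ref{eq_collapse}) and induction, every $J(f_1,\dots,f_n)$ is a $\cP$-combination of $J_\gamma$ of length $n$ plus a $\cB$-combination of shorter ones. Combining this with (\ref{eq_flat}) and (\ref{eq_collapse}), we find for $\gamma$ of length $n-1$:
\begin{equation}
\partial J_{\alpha\gamma}\in P_\alpha(1)J_\gamma+\sum_{|\gamma'|=n-1}\cP J_{\gamma'}+\sum_{|\gamma'|<n-1}\cB J_{\gamma'}.
\label{eq_dJ}
\end{equation}

Suppose that $\sum b_\gamma J_\gamma=0$ is a nontrivial relation over $\cB$. Choose it minimal and normalized as in (b), with greatest length $n\geq1$. Its derivative, expanded by (\ref{eq_dJ}), must be the trivial relation. So the coefficients of length $n$ are constant, and for each $\gamma$ of length $n-1$,
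\[
\partial b_\gamma+\sum_\alpha b_{\alpha\gamma}P_\alpha(1)\in\cP.
\]
Elements of $\cP$ have primitives in $\cP$, so this contradicts Step 3. Hence the $J_\gamma$ are linearly independent over $\cB$. So are the $J(\lambda_{\alpha_1},\dots,\lambda_{\alpha_n})$, since the passage from the $\lambda_\alpha$ to the $\ell_\alpha$ is unitriangular.

Sequences of pairs $\alpha_j=(a_j,v_j)$ correspond bijectively to the words $a_1v_1\cdots a_nv_n$ that begin with a nonconstant letter. By (\ref{eq_shuffle}), $J(\lambda_{\alpha_1},\dots,\lambda_{\alpha_n})$ is a sum of values of $V$ at rearrangements of this word that begin with $a_1$. For any finite collection of multisets of letters, the independent integrals $J$ thus lie in the span of equally many $V(w)$. Therefore $1$ and the $V(w)$, where $w$ begins with a nonconstant letter, are linearly independent over $\cB$.

Nontrivial shuffle monomials in $w_1,\dots,w_s$ are combinations of such words, and they are linearly independent by Radford's theorem. This proves Lemma \ref{lem_alg}.

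\subsection{Analytic letters}
\label{proof_analytic}

Let $\Omega$ be the space of K\"ahler differentials of $K$ over $\CC$. Its dual consists of all $\CC$-derivations of $K$, continuous or not. Among them are the partial derivatives $D_j=\partial/\partial z_j$. For a holomorphic $g$ and a tuple $a$ of functions with values in its domain, define the \emph{defect}
\[
\omega(g;a):=d\left(g(a)\right)-\sum_i(\partial_ig)(a)\,da_i\in\Omega.
\]
Defects vanish on the $D_j$, and they obey the product and chain rules in $g$. Let $W_n$ be the $K$-span of all defects of classical functions and of all $\omega(V;w)$ with $w$ of length at most $n$.

\begin{lemma}
For every $n\geq1$, the assignment $[w]\mapsto\omega(V;w)$ defines an injective $K$-linear map $K\otimes_\CC\cS_n\to\Omega/W_{n-1}$.
\label{lem_defect}
\end{lemma}

The map is well defined by (\ref{eq_odd}), (\ref{eq_shuffle}) and the product rule. Moreover, $W_n$ is spanned by $W_0$ and the defects of nonconstant Lyndon words of length at most $n$. It is therefore enough to show that a relation
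\begin{equation}
\sum_{i=1}^sb_i\,\omega(V;w_i)\in W_0,\qquad b_i\in K,
\label{eq_relation}
\end{equation}
with distinct nonconstant Lyndon words $w_i$, forces all $b_i=0$.

\paragraph{Step 1: a linear system.}

Only finitely many functions occur as arguments in (\ref{eq_relation}). Choose among them a transcendence basis $y=(y_1,\dots,y_d)$ of the field they generate. The set $y(U)$ lies in no algebraic hypersurface. After shrinking $U$, all arguments are therefore of the form $a(y)$, with $a$ algebraic and holomorphic on a ball $B\supset y(U)$. By shrinking $U$ and $B$ further we can avoid any given algebraic hypersurface, and we do so whenever necessary.

Let $\Al$ now be a finite extension of the field of rational functions on $B$ that contains the algebraic functions in use. Substitution of $y$ embeds it in $K$. Write $\omega_f:=\omega(f;y)$. Differentiating the minimal polynomial shows that $\omega_a=0$ for algebraic $a$. So $\omega(V;w_i)=\omega_{f_i}$, where $f_i$ is $V(w_i)$ regarded as a function on $B$. Likewise, the right side of (\ref{eq_relation}) is a combination of forms $\omega_{g_l}$, where each $g_l$ is an iterated integral on $B$ or the exponential of an algebraic function.

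Equations (\ref{eq_exact}), (\ref{eq_collapse}) and (\ref{eq_parts}) hold for each partial derivative on $B$. They express $\partial_jV(w)$ through values of $V$ at shorter words with algebraic letters. The coefficients are polynomials in algebraic functions and their exponentials. After adding finitely many Lyndon words, with $b_i=0$, and finitely many exponentials $g_l$, we have
\begin{equation}
\partial_jf_i=\Pi_{ij}(f_1,\dots,f_s),
\label{eq_closed}
\end{equation}
where the polynomials $\Pi_{ij}$ have holomorphic coefficients in $\Al[g_1,g_2,\dots]$.

The $f_i$, the $g_l$ and all their derivatives span a finite-dimensional space over $\Al$. This follows by induction on word length and on the construction of iterated integrals. Hence the $f_i$ and $g_l$ are $\Al$-linear combinations of entries of a fundamental matrix $Z$ of an integrable system $dZ=AZ$ over $\Al$. Let $E=\Al(Z)$ be the Picard--Vessiot field, $G$ its Galois group, and $\mathfrak g=\Lie G$. Then $\trdeg_\Al E=\dim G$.

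The Picard--Vessiot ring is the coordinate ring of a $G$-torsor (van der Put and Singer 2003, Chapter 1). So, after a finite extension of $\Al$ and a change of basis over $\Al$, we may assume that $G$ is connected, that $Z$ takes values in $G$, and that $A$ takes values in $\mathfrak g$. Each $X\in\mathfrak g$ defines an $\Al$-derivation $\partial_X$ of $E$ by $\partial_XZ=ZX$. It commutes with the $\partial_j$.

\paragraph{Step 2: derivations of $K$.}

This step follows Bl\'azquez-Sanz et al.\ (2021). Put $\hat Z=Z(y)$ and
\[
\Theta:=\hat Z^{-1}\omega_Z=\hat Z^{-1}\left(d\hat Z-A\hat Z\right)\in\mathfrak g\otimes\Omega.
\]
Integrability gives $d\Theta+\Theta\wedge\Theta=0$. For derivations $\xi$, $\eta$ of $K$ this reads
\begin{equation}
\Theta([\xi,\eta])=\xi\Theta(\eta)-\eta\Theta(\xi)+[\Theta(\xi),\Theta(\eta)].
\label{eq_mc}
\end{equation}
Since $\Theta(D_j)=0$, the $K$-space of all values $\Theta(\eta)$ is stable under the $D_j$. Its reduced echelon basis is therefore constant, and the space equals $\mathfrak h\otimes K$ for some $\mathfrak h\subset\mathfrak g$. Applying (\ref{eq_mc}) to derivations with constant values shows that $\mathfrak h$ is a Lie subalgebra.

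Suppose that $\mathfrak h\subset\Lie H$ for an algebraic subgroup $H\subset G$. If $\xi$ vanishes on $\Al$, then $\hat Z^{-1}\xi\hat Z\in\Lie H\otimes K$, so $\xi$ kills the coordinates of the point $\hat ZH$ of $G/H$. These coordinates are thus algebraic over $\Al$. Over an algebraic closure of $K$ we can then write $\hat Z=MN$, where $M$ is a point of $G$ that is algebraic over $\Al$ and $N$ is a point of $H$. It follows that
\[
M^{-1}AM-M^{-1}dM=dN\,N^{-1}-N\Theta N^{-1}
\]
takes values in $\Lie H$. After the algebraic change of basis $M$, the system therefore has a local fundamental matrix with values in $H$. This gives $\dim G=\trdeg_\Al E\leq\dim H$, so $H=G$.

In characteristic zero, a Lie algebra of matrices and the Lie algebra of the smallest algebraic group containing it have the same derived algebra (Borel 1991, Corollary 7.9). Hence $\mathfrak h\supset[\mathfrak g,\mathfrak g]$. For every $X\in[\mathfrak g,\mathfrak g]$ we thus obtain a derivation $\xi_X$ of $K$ with $\Theta(\xi_X)=X$, and consequently with
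\begin{equation}
\omega_{f_i}(\xi_X)=(\partial_Xf_i)(y),\qquad\omega_{g_l}(\xi_X)=(\partial_Xg_l)(y).
\label{eq_xi}
\end{equation}

\paragraph{Step 3: conclusion.}

Let $\cB$ be as in Lemma \ref{lem_alg}. Put $E_0=E\cap\cB$, and let $G_0\subset G$ be the Galois group of $E$ over $E_0$.

The group $G/[G,G]$ is a product of additive and multiplicative groups. If $\chi$ is the projection to a factor, then $\chi(Z)$ has algebraic derivatives or algebraic logarithmic derivatives. So $\chi(Z)\in E_0$, and $\chi$ is trivial on $G_0$. Therefore $\Lie G_0\subset[\mathfrak g,\mathfrak g]$.

The $\partial_X$ with $X\in\Lie G_0$ span all derivations of $E$ over $E_0$, because $\trdeg_{E_0}E=\dim G_0$. By Lemma \ref{lem_alg} the $f_i$ are algebraically independent over $E_0$. Hence the vectors
\[
e_X:=(\partial_Xf_1,\dots,\partial_Xf_s),\qquad X\in\Lie G_0,
\]
span $\CC^s$ at a generic point of $B$. These $\partial_X$ kill the $g_l$. Applying them to (\ref{eq_closed}) shows that the $e_X$ solve one homogeneous linear differential system with holomorphic coefficients. They therefore span $\CC^s$ at \emph{every} point of $B$, including the points of $y(U)$.

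Finally, evaluate (\ref{eq_relation}) on $\xi_X$. By (\ref{eq_xi}) we get $\sum b_i(\partial_Xf_i)(y)=0$ for all $X\in\Lie G_0$. So all $b_i$ vanish, which proves Lemma \ref{lem_defect}.

\subsection{Proof of Theorems \ref{thm_as} and \ref{thm_complete}}
\label{proof_as}

The forms $\eta_i=e^{-x_i}d(e^{x_i})-dx_i$ lie in $W_0$. They are linearly independent over $K$, by the following argument of Ax (1971). They are closed and vanish on the $D_j$, so their Lie derivatives along the $D_j$ vanish. A shortest normalized relation therefore has constant coefficients. We can rewrite it as $\sum c_l\,dy_l/y_l=df$, where the $c_l$ are linearly independent over $\QQ$ and the $y_l$ are nontrivial monomials in the $e^{x_i}$. Such an equation forces all $y_l$ to be constant (Rosenlicht 1976, Proposition 4), contrary to the assumption on the $x_i$.

By Lemma \ref{lem_defect}, applied to the longest words in a supposed relation, the $p+s$ forms $\eta_i$ and $\omega(V;w_j)$ are linearly independent. They all vanish on the $D_j$. They therefore remain independent when we add the differentials of $r$ functionally independent elements of $L$. All these forms lie in the $K$-span of $dL$, whose dimension is $\trdeg_\CC L$. This proves Theorem \ref{thm_as}.

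Now consider a computation. A redundant exponential is a constant times a product of rational powers of earlier results. A redundant logarithm is affine in earlier exponents. A redundant value of $\Phi^{-1}$ is constant or is an earlier letter up to sign. For a redundant $V(w)$, the relation between symbols may be taken to involve only rearrangements of $w$ up to signs. By Section \ref{sec_basic}, $V(w)$ is then a polynomial in earlier results.

So the field $L$ of all results is algebraic over the field generated by $\CC(z)$ and the $e$ essential results. The exponents and symbols of the essential steps satisfy the assumptions of Theorem \ref{thm_as}, which gives $\trdeg_\CC L\geq e+m$. This proves Theorem \ref{thm_complete}.

\subsection{Proof of Theorems \ref{thm_criterion} and \ref{thm_unique}}
\label{proof_criterion}

We control implicit definitions by derivations, as Kirby (2010) does for the exponential function. Put $\delta f:=df-\sum_jD_jf\,dz_j$. This is a derivation $K\to\Omega$ that kills the $z_j$, and
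\[
\omega(g;a)=\delta\left(g(a)\right)-\sum_i(\partial_ig)(a)\,\delta a_i.
\]
Apply $\delta$ to a system that defines $f_1,\dots,f_N$ and invert its Jacobian over $K$. We find that each $\delta f_j$ is a $K$-combination of the defects of the evaluations in the system. In particular, $\delta f\in W_n$ if $f$ has level at most $n$.

In Theorem \ref{thm_criterion}, all letters in (\ref{eq_dissect}), and all terms with $l<n$, have level at most $n-1$. Hence $\delta C_i$ modulo $W_{n-1}$ is the image of $\sigma_i$ under the map of Lemma \ref{lem_defect}. If $\sum c_iC_i$ has level at most $n-1$, injectivity gives $\sum c_i\sigma_i=0$. Conversely, if $\sum c_i\sigma_i=0$, then the terms of length $n$ add up to a polynomial in shorter ones, by Section \ref{sec_basic}.

Let the $\sigma_i$ be independent, and suppose that $Q(C_1,\dots,C_s)=0$ for a nonzero polynomial $Q$ of least degree with coefficients of level at most $n-1$. Then $\sum(\partial_iQ)(C_1,\dots,C_s)\,\delta C_i\in W_{n-1}$. By Lemma \ref{lem_defect}, all $(\partial_iQ)(C_1,\dots,C_s)$ vanish, which contradicts minimality. This proves Theorem \ref{thm_criterion}.

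In Theorem \ref{thm_unique}, let $(a_i,b_i)$ be the words of length two that the system evaluates. The same reasoning shows that $[h,\tilde h]+[k,\tilde k]$ lies in the $K$-span of the $[a_i,b_i]$. Both summands are nonzero. They are different basis vectors up to sign, because $k\neq\pm h,\pm\tilde h$ when $\varrho\neq0$. Each $[a_i,b_i]$ is zero or a basis vector up to sign, so both must occur.

\subsection{Proof of Theorem \ref{thm_list}}
\label{proof_list}

By Theorem \ref{thm_criterion} we have to solve $[h,\tilde h]+[k,\tilde k]=0$. For real parameters put $\varrho=\cos\theta$ with $0<\theta<\pi$, $\zeta=h+i\tilde h$ and $\zeta'=k+i\tilde k$. A direct calculation gives
\[
\zeta'=e^{i\theta}\,\overline\zeta.
\]
If $\zeta\equiv0$ we are in the second case of the theorem, so assume that $\zeta\not\equiv0$.

Two nonzero symbols $[a,b]$ and $[c,d]$ cancel exactly when $(c,d)$ is $\pm(b,a)$ or $\pm(a,-b)$. Here this means that $\zeta'=i^l\,\overline\zeta$ for an integer $l$, and so $\varrho=0$.

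It remains to consider the case that both symbols vanish. Since $\operatorname{Im}(a+ib)^4=4ab(a^2-b^2)$, each of $\zeta$, $\zeta'$ is then constant or has a real fourth power. If one of them is constant, the other has constant modulus and must be constant as well. Then $h$, $k$ and $\theta$ are constant, which was excluded.

So both fourth powers are real, and hence so is $e^{4i\theta}$. Either $\varrho=0$, or $\varrho^2=\frac12$ and $\zeta'^4=-\zeta^4$. In the latter case one of the two fourth powers is nonnegative at each point, which means that $h\tilde hk\tilde k=0$. This is the third case.

The converse follows from the values listed after the theorem.

\subsection{Proof of Theorem \ref{thm_blocks}}
\label{proof_blocks}

The copula is the product of the copulas $C_b$ of the components, so its level is at most $\nu$. Modulo $W_{\nu-1}$, the form $\delta C/C$ is the image of $\sum_bC_b^{-1}\otimes\sigma_b$, summed over the components of size $\nu$. Different components have different letters. By Lemma \ref{lem_defect} it is thus enough to prove that $\sigma(u;R)\neq0$ if the graph of $R$ is connected.

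Let $R=\Gamma\Gamma^{\top}$ be the Cholesky factorization and put $b=\Gamma^{-1}h$. Then the $b_j=a_{j|1,\dots,j-1}$ are independent linear forms in $h$. Draw an arrow $i\to j$ if $i<j$ and $\Gamma_{ji}\neq0$. The resulting graph is connected, since otherwise $R$ would split.

Suppose that the word of a permutation $\pi$ is a rearrangement of $b_1,\dots,b_n$ up to signs. For every $l$, its first $l$ letters span the same space as $h_{\pi_1},\dots,h_{\pi_l}$. Now $h_j=\sum_i\Gamma_{ji}b_i$ with $\Gamma_{jj}>0$. So the word is $(b_{\pi_1},\dots,b_{\pi_n})$, with all signs positive, and no arrow enters $\{\pi_1,\dots,\pi_l\}$ from outside. The identity permutation is of this kind.

Give the arrows positive weights that are linearly independent over $\QQ$. Let $c_i$ be the weight leaving $i$ minus the weight entering $i$. Then $\sum c_i=0$. By connectedness, the sum over any nonempty proper subset is nonzero. It is positive on the proper initial sets just described. Define
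\[
\Lambda(b_{j_1},\dots,b_{j_n}):=\prod_{l=1}^{n-1}\frac{1}{c_{j_1}+\dots+c_{j_l}}
\]
on the rearrangements of $b_1,\dots,b_n$. Extend $\Lambda$ to be odd in each letter, and let it be zero on all other words. Sums of such products over linear extensions were studied by Boussicault et al.\ (2012).

For indeterminate $c_i$, the product over \emph{all} partial sums is multiplicative under shuffles, because it is an iterated integral of exponentials. Multiply this identity by $\sum c_i$ and then specialize to our values. It follows that $\Lambda$ vanishes on shuffle sums. So $\Lambda$ is a linear functional on $\cS_n$. Its value on $\sigma(u;R)$ is a nonempty sum of positive terms, and hence $\sigma(u;R)\neq0$.

\end{appendix}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
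\item Azzalini, A. (1985). A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 171--178.
\item Bakker, B. and Tsimerman, J. (2019). The Ax--Schanuel conjecture for variations of Hodge structures. \emph{Invent. Math.} 217, 77--94.
\item Bl\'azquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\item Borel, A. (1991). \emph{Linear Algebraic Groups}, 2nd edition. Springer.
\item Boussicault, A., F\'eray, V., Lascoux, A. and Reiner, V. (2012). Linear extension sums as valuations on cones. \emph{J. Algebraic Combin.} 35, 573--610.
\item Chen, K.-T. (1977). Iterated path integrals. \emph{Bull. Amer. Math. Soc.} 83, 831--879.
\item Cherry, G. W. (1985). Integration in finite terms with special functions: the error function. \emph{J. Symbolic Comput.} 1, 283--302.
\item Deneufch\^atel, M., Duchamp, G. H. E., Hoang Ngoc Minh, V. and Solomon, A. I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. In \emph{Algebraic Informatics}, Springer.
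\item Jaoui, R. and Kirby, J. (2025). Integration in finite terms and exponentially algebraic functions. Preprint.
\item Kirby, J. (2010). Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.} 42, 879--890.
\item Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90, 1151--1164.
\item Koyama, T. and Takemura, A. (2012). Calculation of orthant probabilities by the holonomic gradient method. arXiv:1211.6822.
\item Meyer, C. (2009). The bivariate normal copula. arXiv:0912.2816.
\item Miwa, T., Hayter, A. J. and Kuriki, S. (2003). The evaluation of general non-centred orthant probabilities. \emph{J. Roy. Statist. Soc. B} 65, 223--234.
\item Nicholson, C. (1943). The probability integral for two variables. \emph{Biometrika} 33, 59--72.
\item Owen, D. B. (1956). Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.} 27, 1075--1090.
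\item Owen, D. B. (1980). A table of normal integrals. \emph{Comm. Statist. Simulation Comput.} 9, 389--419.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item van der Put, M. and Singer, M. F. (2003). \emph{Galois Theory of Linear Differential Equations}. Springer.
\item Radford, D. E. (1979). A natural ring basis for the shuffle algebra and an application to group schemes. \emph{J. Algebra} 58, 432--454.
\item Risch, R. H. (1979). Algebraic properties of the elementary functions of analysis. \emph{Amer. J. Math.} 101, 743--759.
\item Rosenlicht, M. (1976). On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65, 485--492.
\item Singer, M. F., Saunders, B. D. and Caviness, B. F. (1985). An extension of Liouville's theorem on integration in finite terms. \emph{SIAM J. Comput.} 14, 966--990.
\item Steck, G. P. (1958). A table for computing trivariate normal probabilities. \emph{Ann. Math. Statist.} 29, 780--800.
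\item Steck, G. P. and Owen, D. B. (1962). A note on the equicorrelated multivariate normal distribution. \emph{Biometrika} 49, 269--271.
\end{list}

\end{document}
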